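# The Price of Auto-Weighting: Littlestone Dimension Characterizes Nonconvex Federated Domain Adaptation with Switching Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated domain adaptation (FDA), a server combines source gradients to train a model for a target client with little data. We determine how many target gradients it takes to learn the combination. The target loss is smooth and possibly nonconvex, and its gradient lies within $G$ of a known source field. Its stochastic gradients have variance at most $s^2$ in each direction. Source gradients are exact and free. The *price* of a class of rules is the minimax excess of the squared target gradient norm over the squared uniform error of the best rule, in the worst case over dimension and smoothness.

Our main result covers every class of switching rules, in which the source weights are driven by a binary function of the training context. Suppose that $G\le s$, that the class has Littlestone dimension $D\ge120$, and that $n\ge s^2D/G^2$. Then the price with $n$ target gradient evaluations is $s^2D/n$, up to factors polylogarithmic in $n$ and $D$. If $G\le s$ and $D=\infty$, the price does not tend to zero even when the server sees the target samples in full. The upper bound is an oracle inequality with leading constant one, and it has a polynomial-time version for real weights. The lower bound turns an arbitrary mistake tree into a smooth loss landscape with a constant number of sources.

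## 1 Introduction

A client with little data can borrow gradients from clients with more. The borrowed gradients are biased, and the right way to weight them may change across clients, layers and stages of training. The weights must therefore be learned from the same scarce target data that made borrowing necessary.

Jiang, Zhang and Koyejo [1] proposed to judge an aggregation rule by its *Delta error*: its mean squared distance from the population target gradient, under a distribution $\pi$ on parameters. They derived auto-weighting schemes from this criterion. They also argued, by a mean-field approximation, that projecting onto source gradients divides the target variance by the model dimension. Their analysis does not include the cost of learning the weights. Their convergence theorem also multiplies the Delta error by a coverage constant that can be exponential in the dimension. This leaves a basic question open:

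<p align="center"><i>Which classes of aggregation rules can be auto-weighted, and at what price in target gradients?</i></p>

One might expect the VC dimension to give the answer, since the target samples are i.i.d. However, a rule is evaluated at the parameters that training visits, and those depend on the rule's earlier decisions. We show that on nonconvex losses this feedback is as costly as the adversary of online learning.

**Summary of Contributions.** All results assume exact source gradients and Assumption 2.1, and they measure target stationarity.

- We bound the price of every switching class of Littlestone dimension $D\ge120$ from above and below. For $G\le s$ and $n\ge s^2D/G^2$, both bounds are $s^2D/n$ up to logarithms (Theorem 3.3).
- For $G\le s$, the price tends to zero exactly when the class is online learnable. This remains true under unlimited reuse of the target samples.
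- We attain the Delta error of the best rule with constant one, where $\pi$ is the law of our output. The statistical term does not depend on the dimension, the smoothness or the length of training (Theorem 4.2).
- For $P$ real weights on bounded source fields, a polynomial-time version has statistical term of order $P\log(n)/n$ (Theorem 4.3).

## 2 The Problem of Learning an Aggregation Rule

**Notation.** Parameters are $\theta\in\mathbb R^m$ and the loss is $\ell(\theta,z)$. The target loss is $F(\theta)=\mathbb E_{z\sim\mathcal D_T}\ell(\theta,z)$, and $g=\nabla F$. The gradient fields of the sources are $g_{S_i}$. All fields are measurable, and $\|\phi\|_\pi^2=\mathbb E_{\theta\sim\pi}\|\phi(\theta)\|^2$. The Delta error of a rule $\phi$ built from the sources is $\|g-\phi\|^2_\pi$. Logarithms are natural, and $c,C$ denote positive universal constants.

**Assumption 2.1.** The following hold for all $\theta$.

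1. The gradient $g$ is $L$-Lipschitz, and $F(0)-\inf F\le F_0$.
2. We have $\mathbb E\nabla\ell(\theta,z)=g(\theta)$, and $\operatorname{Var}\langle v,\nabla\ell(\theta,z)\rangle\le s^2$ for every unit vector $v$.
3. A known reference field $g_0$, such as the average source gradient, satisfies $\|g(\theta)-g_0(\theta)\|\le G$.

For isotropic noise of total variance $\sigma^2$, one can take $s^2=\sigma^2/m$. This is the reduced variance in the approximation of [1].

**Definition 2.2 (Switching rules).** Let $\mathcal X$ be a set of contexts and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty. A *source system* consists of $g_0$ and fields $(g_x)_{x\in\mathcal X}$, at most countably many of them nonzero, with $\sum_x\|g_x(\theta)\|\le G$ for all $\theta$. The rule indexed by $h$ is
$$g_h=g_0+\sum_x h(x)\,g_x .$$

The main example is $g_x=\sum_i\omega_{x,i}(\theta)(g_{S_i}-g_0)$, with known scalar gates $\omega_{x,i}$. Then
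$$g_h=g_0+\sum_i\beta_i^h(\theta)\,(g_{S_i}-g_0),\qquad \beta^h_i(\theta)=\sum_x\omega_{x,i}(\theta)h(x).\tag{1}$$
A context can name a client and record any discretized statistic of $\theta$ or of the source gradients. Restricting $g_x$ to one layer gives layerwise rules. Thus $\mathcal H$ may consist of subsets of clients, of schedules, or of decision trees on gradient statistics.

### 2.1 Related Work

**Adaptation with limited target data.** Mansour et al. [2] show that learning a fixed mixture of $N$ sources costs $\tilde\Theta(\sqrt{N/n})$ in excess risk. Their upper bound uses global empirical risk minimization over a cover of the simplex. Wegel et al. [3] select among Pareto-optimal source models, and Fermanian et al. [4] learn fixed weights from kernel mean embeddings. These works measure risk, so their rates are not directly comparable with ours.

**Weighted gradients.** Even et al. [5] prove optimal convex rates when the distances between clients are known. Chayti et al. [6] give nonconvex rates of order $n^{-1/2}$, with weights tuned from dissimilarity bounds. MeritFed [7] learns its weights and covers nonconvex losses. Its guarantee assumes that an auxiliary problem on the population target loss is solved accurately at every step. With target gradients alone and one evaluation per sample, the optimal squared gradient norm in high dimension decays as $n^{-1/2}$ [8]. We know of no earlier characterization for general classes of aggregation rules.

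**Online learning.** Our upper bounds build on known ideas. Zhuang et al. [9] apply online learning to the descent inequality in order to learn step sizes. Collecting labels along the learner's own trajectory is the idea of DAgger [10]. Our weight update is in the style of Bernstein online aggregation [11], with Catoni's polynomial [12] to handle finite variance. We also use Littlestone's algorithm [13], the experts of Ben-David et al. [14], and the Vovk–Azoury–Warmuth forecaster [15, 16].

The main difficulty is the lower bound. Online lower bounds do not transfer directly, because the server may query and output any parameter it likes. Our construction draws on Schulman's tree codes [17] and Bourgain's Euclidean embedding of trees [18]. For unlimited reuse, we pass through thresholds, as Alon et al. [19] do for private learning.

## 3 A Minimax Framework for Auto-Weighting

An *instance* consists of a dimension, a loss, a target distribution, a source system and finite constants $L,F_0$, subject to Assumption 2.1. Its *residual shift* is
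$$\zeta=\inf_{h\in\mathcal H}\sup_\theta\|g(\theta)-g_h(\theta)\|.$$
A procedure may be randomized and knows everything about the instance except $\mathcal D_T$. It accesses i.i.d. target samples $z_1,z_2,\dots$ by requesting gradients $\nabla\ell(\theta,z_i)$. It chooses both $\theta$ and $i$ adaptively, so it may reuse samples.

**Definition 3.1 (Price of auto-weighting).** For fixed $s,G>0$, let
$$\mathcal R_n(\mathcal H)=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \big(\mathbb E\|g(\hat\theta)\|^2-\zeta^2\big),$$
where the procedure makes at most $n$ requests and outputs $\hat\theta$. Define $\mathcal R^{\rm full}_n(\mathcal H)$ in the same way for procedures that see $z_1,\dots,z_n$ outright. Clearly $\mathcal R_n^{\rm full}\le\mathcal R_n$.

**Definition 3.2 (Littlestone dimension [13]).** A *mistake tree* of depth $D$ assigns a context $x_b$ to each binary string $b$ of length less than $D$. It must satisfy the following condition: for every $b\in\{0,1\}^D$, some $h\in\mathcal H$ has $h(x_{b_1\dots b_{j-1}})=b_j$ for all $j$. The supremum of the depths of mistake trees is $\operatorname{Ldim}(\mathcal H)$.

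A class can be learned online with a bounded number of mistakes exactly when its Littlestone dimension is finite [13].

**Theorem 3.3 (Characterization).** *Let $D=\operatorname{Ldim}(\mathcal H)$ and $n\ge1$.*

*(a) If $D<\infty$, then*
$$\mathcal R_n(\mathcal H)\le C\min\Big\{G^2,\ \frac{(s^2+G^2)\,D\log(n+1)}{n}\Big\}.$$

*(b) If $120\le D<\infty$, then*
$$\mathcal R_n(\mathcal H)\ge\frac{c}{\log^3D}\min\Big\{G^2,\ \frac{s^2D}{n\log D}\Big\}.$$
*This holds already for instances of the form (1) with a universal constant number of sources, $\zeta=0$, and total gradient variance at most $s^2$.*

*(c) If $D=\infty$ and $G\le s$, then $\mathcal R_n^{\rm full}(\mathcal H)\ge G^2/20$. This holds already in dimension one.*

**Interpretation.** For $G\le s$, $120\le D<\infty$ and $n\ge s^2D/G^2$, parts (a) and (b) give
$$\frac{c}{\log^4D}\cdot\frac{s^2D}{n}\ \le\ \mathcal R_n(\mathcal H)\ \le\ C\log(n+1)\cdot\frac{s^2D}{n}.$$
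The lower bound holds for each class separately, including classes of VC dimension one. For example, switching sources when a statistic crosses one of $M$ levels has $D=\Theta(\log M)$. With a real-valued level, part (c) applies.

Both lower bounds use the supremum over landscapes. In (b), the dimension is $2^{\Theta(D/\log D)}$ and we do not quantify $L$. In (c), the gap $F_0$ grows with $n$.

## 4 Methods: Forecasting the Target Gradient

The server uses target gradients only to improve a forecast of the field $g$. All model updates come from the sources.

> **Algorithm 1** (inputs: $n$, $K$ and a forecaster). Start at $\theta=0$. For $t=1,\dots,n$:
>
> 1. The forecaster chooses a field $\hat\phi_t$, using the past.
> 2. The server takes $K$ steps $\theta\leftarrow\theta-\hat\phi_t(\theta)/L$.
> 3. It draws $\vartheta_t$ uniformly from the $K$ points at which these steps began.
> 4. The target returns $y_t=\nabla\ell(\vartheta_t,z_t)$ to the forecaster.
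>
> Output a uniformly random one of $\vartheta_1,\dots,\vartheta_n$.

From now on, $\pi$ is the law of this output, so $\|g\|_\pi^2=\mathbb E\|g(\hat\theta)\|^2$.

**Lemma 4.1.** *Under Assumption 2.1, every forecaster satisfies*
$$\|g\|_\pi^2\le\frac1n\sum_{t=1}^n\mathbb E\|g(\vartheta_t)-\hat\phi_t(\vartheta_t)\|^2+\frac{2LF_0}{nK}.$$

### 4.1 Finite Families and Switching Classes

Given candidate fields $\phi_1,\dots,\phi_M$, start with uniform weights and forecast $\hat\phi_t=\sum_jp_{t,j}\phi_j$. Put $V=25G^2+4s^2$. With all fields evaluated at $\vartheta_t$, update
$$p_{t+1,j}\propto p_{t,j}\Big(1+\frac{X_{t,j}}V+\frac{X_{t,j}^2}{2V^2}\Big),\qquad X_{t,j}=2\langle y_t-\hat\phi_t,\phi_j-\hat\phi_t\rangle-\tfrac12\|\phi_j-\hat\phi_t\|^2.\tag{2}$$

**Theorem 4.2 (Oracle inequalities).** *Let Assumption 2.1 hold.*

*(a) If every $\phi_j$ is everywhere within $G$ of $g_0$, then (2) gives*
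$$\|g\|^2_\pi\le\min_j\|g-\phi_j\|_\pi^2+\frac{V\log M}{n}+\frac{2LF_0}{nK}.$$

*(b) For a switching class with $\operatorname{Ldim}(\mathcal H)=D<\infty$, there is a forecaster with*
$$\|g\|^2_\pi\le\inf_{h\in\mathcal H}\|g-g_h\|_\pi^2+\frac{VD\log(n+1)+4G^2D}{n}+\frac{2LF_0}{nK}.$$

**Interpretation.** The first term is the best Delta error along the run of Algorithm 1, and it carries no coverage constant. The last term can be made arbitrarily small with more source rounds, at no cost to the target.

The candidates in (a) need not be gradients or even be continuous. Projecting a candidate onto the ball of radius $G$ around $g_0(\theta)$ never increases its error, so the boundedness condition loses nothing. Conditionally on a separate part of the target data, the candidates may include the FedDA and FedGP rules of [1].

### 4.2 Real Weights in Polynomial Time

Let the $P$ columns of $J(\theta)\in\mathbb R^{m\times P}$ be source fields, for example one per client and layer. Write $J_t=J(\vartheta_t)$ and $\bar y_t=y_t-g_0(\vartheta_t)$. For $\lambda>0$, set
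$$S_t=\lambda I+\sum_{i\le t}J_i^\top J_i,\qquad b_t=\sum_{i\le t}J_i^\top\bar y_i,$$
and forecast
$$\hat\phi_t(\theta)=g_0(\theta)+J(\theta)\big(S_{t-1}+J(\theta)^\top J(\theta)\big)^{-1}b_{t-1}.$$

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $J(\theta)$ have Frobenius norm at most $\Gamma$ everywhere. Then for every $w\in\mathbb R^P$,*
$$\|g\|_\pi^2\le\|g-g_0-Jw\|_\pi^2+\frac{\lambda\|w\|^2+(s^2+G^2)P\log\big(1+\frac{n\Gamma^2}{\lambda P}\big)}{n}+\frac{2LF_0}{nK}.$$

## 5 From Mistake Trees to Loss Landscapes

Let $\mathcal T$ be the complete binary tree of depth $d$, with edge set $E$. A vector $a\in\mathbb R^E$ *points to* a leaf $u$ if $a_e\le-1$ on the path from the root to $u$, and $a_e\ge1$ on all other edges. A function on $\mathcal T$ with these slopes decreases toward $u$ from everywhere.

There are two obstacles to building such slopes from $\mathcal H$. First, a mistake tree controls a hypothesis only along its own path, while the slopes must be right on every edge. A random code resolves this.

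**Lemma 5.1 (Coding).** *Let $B=\lceil8\log(4d)\rceil$ and $\Lambda=8(1+\log d)$. Suppose that $\operatorname{Ldim}(\mathcal H)\ge dB$. Then there are affine maps $a_e(h)=a_e(0)+\sum_xc_{e,x}h(x)$ on $\{0,1\}^{\mathcal X}$, each involving finitely many contexts, with*
$$\sum_x|c_{e,x}|\le\Lambda,\qquad |a_e(h)+1|\le\Lambda.$$
*Moreover, for at least $2^{d-1}$ leaves $u$ there is $h_u\in\mathcal H$ such that $a(h_u)$ points to $u$.*

Second, the tree must become a function on all of Euclidean space. The function must have no spurious stationary points, and each gradient must reveal only a few slopes.

**Lemma 5.2 (Landscape).** *There is a universal integer $C_0$ such that the following holds for every $d$. On $\mathbb R^{E}$ there are bounded functions $(\psi_e)_{e\in E}$ and a function $Q\ge0$, all with Lipschitz gradients, and disjoint sets $\Omega_u$ indexed by the leaves, with two properties.*

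1. *We have $\sum_e\|\nabla\psi_e\|\le C_0$ everywhere. The edges can be colored with $C_0$ colors so that, at each $\theta$, at most one edge of each color has $\nabla\psi_e(\theta)\ne0$.*
2. *If $a$ points to $u$ and $\nu$ is large enough, then*
$$\Big\|\nabla\Big(\nu Q+\sum_ea_e\psi_e\Big)(\theta)\Big\|\ge\frac1{2\sqrt{2+\log d}}\qquad\text{for all }\theta\notin\Omega_u.$$

**Interpretation.** An approximate stationary point identifies a leaf, and so carries about $d$ bits of information. A target gradient reveals at most $C_0$ noisy slopes. Theorem 3.3(b) follows by comparing these two amounts.

## 6 Conclusion

With exact source gradients and $G\le s$, a switching class can be auto-weighted uniformly over smooth nonconvex targets exactly when it is online learnable. In the range covered by Theorem 3.3, its Littlestone dimension gives the number of target gradient evaluations up to logarithms.

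Three questions remain open. For classes of real-valued weight functions, we give upper bounds in special cases but no characterization. When evaluations are free and only samples are counted, our characterization is qualitative. Finally, the forecaster for a general switching class is not computationally efficient.

## Appendix A: Supplementary Theoretical Results

Sections A.1–A.3 prove the upper bounds. Sections A.4–A.6 prove Theorem 3.3(b), and Section A.7 proves Theorem 3.3(c).

### A.1 Proof of Lemma 4.1

We use the one-step inequality that also underlies Theorem A.1 of [1]. By smoothness, for any vector $\phi$,
$$F(\theta-\phi/L)-F(\theta)\le-\frac{\langle g(\theta),\phi\rangle}L+\frac{\|\phi\|^2}{2L}=\frac{\|g(\theta)-\phi\|^2-\|g(\theta)\|^2}{2L}.$$
Sum this over all $nK$ steps. The left side sums to at least $-F_0$. Given the past, the average over the steps of epoch $t$ is the expectation over $\vartheta_t$. Dividing by $nK$ and taking expectations proves the lemma. ∎

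### A.2 Proofs of Theorems 4.2 and 3.3(a)

We need a version of (2) in which the candidates change over time and the comparator is random.

**Lemma A.1.** *Run (2) with fields $\phi_{t,1},\dots,\phi_{t,M}$ that are determined before epoch $t$ and lie within $G$ of $g_0$. Let $j^*$ be a random index, possibly depending on the whole run. Suppose that for each $t$, the field $\phi_t^*=\phi_{t,j^*}$ is determined before epoch $t$. Then*
$$\sum_t\mathbb E\big[\|g(\vartheta_t)-\hat\phi_t(\vartheta_t)\|^2-\|g(\vartheta_t)-\phi^*_t(\vartheta_t)\|^2\big]\le V\log M.$$

*Proof.* Condition on the past and on $\vartheta_t$, and write $\mathbb E_t$ for the expectation over $z_t$. Evaluate all fields at $\vartheta_t$. For a fixed vector $\phi$ within $G$ of $g_0$, put $u=\phi-\hat\phi_t$ and $X=2\langle y_t-\hat\phi_t,u\rangle-\|u\|^2/2$. Then
$$\mathbb E_tX=2\langle g-\hat\phi_t,u\rangle-\tfrac12\|u\|^2=\|g-\hat\phi_t\|^2-\|g-\phi\|^2+\tfrac12\|u\|^2.$$
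Both $\|u\|$ and $\|g-\hat\phi_t\|$ are at most $2G$, so $|\mathbb E_tX|\le5G\|u\|$. The variance of $X$ is at most $4s^2\|u\|^2$. Hence $\mathbb E_tX^2\le V\|u\|^2$, and
$$\mathbb E_t\Big[X-\frac{X^2}{2V}\Big]\ge\|g-\hat\phi_t\|^2-\|g-\phi\|^2.\tag{3}$$

Define
$$W_t=\frac1M\sum_j\prod_{i\le t}\Big(1+\frac{X_{i,j}}V+\frac{X_{i,j}^2}{2V^2}\Big),\qquad u_j=\phi_{t,j}-\hat\phi_t.$$
Since $\sum_jp_{t,j}u_j=0$, we have $\sum_jp_{t,j}X_{t,j}=-\frac12\sum_jp_{t,j}\|u_j\|^2$. Together with the second-moment bound, this gives $\mathbb E_tW_t\le W_{t-1}$. Thus $\mathbb EW_n\le1$.

For all real $r$ we have $\log(1+r+r^2/2)\ge r-r^2/2$. For $r\ge0$ this follows from $\log(1+r)\ge r-r^2/2$. For $r<0$ it follows from $1+r+r^2/2\ge e^r$. Therefore, on every run,
$$\frac1V\sum_t\Big(X_{t,j^*}-\frac{X_{t,j^*}^2}{2V}\Big)\le\log(MW_n)\le\log M+W_n-1.$$
Take expectations and apply (3) with $\phi=\phi^*_t(\vartheta_t)$. ∎

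Theorem 4.2(a) follows from Lemmas 4.1 and A.1 with a fixed index $j^*$.

*Proof of Theorem 4.2(b).* For $\mathcal V\subseteq\mathcal H$, let $\hat h_{\mathcal V}(x)$ be the label $b$ that maximizes $\operatorname{Ldim}\{h\in\mathcal V:h(x)=b\}$. We break ties toward $0$ and set $\operatorname{Ldim}\emptyset=-1$. If $\mathcal V\neq\emptyset$, restricting it to the opposite label at $x$ strictly lowers its Littlestone dimension. Otherwise the two restrictions would yield a deeper mistake tree with root $x$.

After epoch $t$, draw one context $x_t$, choosing each $x$ with probability $\|g_x(\vartheta_t)\|/G$. With the remaining probability, draw nothing.

Introduce one expert for each set $I\subseteq\{1,\dots,n\}$ with $|I|\le D$. There are at most $(n+1)^D$ experts. Expert $I$ keeps a class $\mathcal V$, initially $\mathcal H$, and proposes the field $g_{\hat h_{\mathcal V}}$, which lies within $G$ of $g_0$. If $t\in I$ and a context was drawn, the expert restricts $\mathcal V$ to the label $1-\hat h_{\mathcal V}(x_t)$ at $x_t$. We run (2) on these experts.

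Fix $h\in\mathcal H$. Consider the process that makes this restriction exactly when its current predictor $\hat h_t$ disagrees with $h$ at $x_t$. It never discards $h$, so its set $I^*$ of restriction times has size at most $D$. Expert $I^*$ coincides with this process, and $\hat h_t$ is determined before epoch $t$. So Lemma A.1 applies with $\phi_t^*=g_{\hat h_t}$.

Given the past and $\vartheta_t$, the probability that $t\in I^*$ is
$$\delta_t=\frac1G\sum_x\mathbf 1[\hat h_t(x)\ne h(x)]\,\|g_x(\vartheta_t)\|.$$
Thus $\sum_t\mathbb E\delta_t\le D$. At $\vartheta_t$ we have $\|g_{\hat h_t}-g_h\|\le G\delta_t$, and both fields are within $2G$ of $g$. Hence
$$\|g-g_{\hat h_t}\|^2\le\|g-g_h\|^2+4G^2\delta_t.$$
Combining this with Lemmas A.1 and 4.1 proves the claim. ∎

*Proof of Theorem 3.3(a).* We have $\inf_h\|g-g_h\|_\pi^2\le\zeta^2$. The procedure knows $L$ and $F_0$, so it can choose $K$ to make the last term of Theorem 4.2(b) smaller than any prescribed positive number. The bound $G^2$ follows in the same way from Lemma 4.1 with $\hat\phi_t=g_0$. ∎

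### A.3 Proof of Theorem 4.3

Put $w_t=S_t^{-1}b_{t-1}$, so that $\hat\phi_t(\vartheta_t)=g_0(\vartheta_t)+J_tw_t$. Let $H_t=J_tS_t^{-1}J_t^\top$ and
$$\Phi_t=b_t^\top S_t^{-1}b_t=\max_w\,(2b_t^\top w-w^\top S_tw).$$
Expanding $\Phi_t$, and using $w_t$ in the maximum that defines $\Phi_{t-1}$, gives
$$\Phi_t=b_{t-1}^\top w_t+2\bar y_t^\top J_tw_t+\bar y_t^\top H_t\bar y_t,\qquad\Phi_{t-1}\ge b_{t-1}^\top w_t+\|J_tw_t\|^2.$$
Subtract and sum over $t$. Since $\Phi_0=0$ and $\Phi_n\ge2b_n^\top w-w^\top S_nw$,
$$\sum_t\big(\|\bar y_t-J_tw_t\|^2-\|\bar y_t-J_tw\|^2\big)\le\lambda\|w\|^2+\sum_t\bar y_t^\top H_t\bar y_t.$$

Each summand on the left is affine in $\bar y_t$. In expectation we may therefore replace $\bar y_t$ by $(g-g_0)(\vartheta_t)$. On the right, $\mathbb E_t\,\bar y_t^\top H_t\bar y_t\le(G^2+s^2)\operatorname{tr}H_t$. Finally,
$$\sum_t\operatorname{tr}H_t=\sum_t\operatorname{tr}(I-S_t^{-1}S_{t-1})\le\log\frac{\det S_n}{\det S_0}\le P\log\Big(1+\frac{n\Gamma^2}{\lambda P}\Big).$$
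Lemma 4.1 completes the proof. ∎

### A.4 Proof of Lemma 5.1

For edges $e$ and $f$, write $e\prec f$ if $e$ is a strict ancestor of $f$. Write $e\parallel f$ if they are distinct and neither is an ancestor of the other. Let $|e|$ be the depth of $e$.

Fix a mistake tree of depth $dB$, together with one consistent hypothesis for each of its branches. Give every edge of $\mathcal T$ an independent uniform word of $B$ bits. The words on the path to a leaf $u$ concatenate to a branch of the mistake tree. Let $h_u$ be the hypothesis of that branch.

For an edge $f$, let $b$ be the concatenation of the words from the root through $f$. Define $\operatorname{mis}_f(h)$ as the fraction of the last $B$ positions $j$ of $b$ with $h(x_{b_1\dots b_{j-1}})\ne b_j$. This is an affine function of $h$ with values in $[0,1]$, and its linear coefficients have $\ell_1$ norm at most one. Set
$$a_e(h)=-1+8\sum_{f\preceq e}\frac{\operatorname{mis}_f(h)}{1+|e|-|f|}.$$
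The two bounds involving $\Lambda$ follow from $\sum_{k\le d}1/k\le1+\log d$. On the path to $u$ there are no mismatches, so $a_e(h_u)=-1$ there.

Now fix $u$ and condition on the words along its path. This fixes $h_u$. Let $e$ be off this path, and let $k\ge1$ be the number of off-path edges $f\preceq e$. Their $kB$ bits are independent and uniform. The context tested against each bit depends only on earlier bits. The $kB$ mismatch indicators are therefore independent fair coins.

By Hoeffding's inequality, the average of these indicators is below $1/4$ with probability at most $e^{-kB/8}\le(4d)^{-k}$. When the average is at least $1/4$,
$$a_e(h_u)\ge-1+\frac8k\cdot\frac k4=1.$$
At most $d\,2^{k-1}$ edges have a given value of $k$. So $a(h_u)$ fails to point to $u$ with probability at most
$$\sum_{k\ge1}d\,2^{k-1}(4d)^{-k}\le\frac12.$$
Hence some choice of words works for at least half of the leaves. ∎

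### A.5 Proof of Lemma 5.2

View $\mathcal T$ as a metric tree with edges of length one. For a point $p\in\mathcal T$, let $\iota(p)_e\in[0,1]$ be the length of the part of $e$ that lies on the path from the root to $p$.

**Step 1: A Euclidean norm adapted to the tree.** On $\mathbb R^E$ define
$$\|v\|_\star^2=\|v\|^2+\sum_e\Big(\sum_{f\succeq e}\frac{v_f}{\sqrt{1+|f|-|e|}}\Big)^2.$$
This is a form of Bourgain's embedding [18]. Choose an invertible matrix $A$ with $\|Av\|=\|v\|_\star$. We define all functions in the coordinates $v$, and set $\theta=Av$.

A Lipschitz bound for $\|\cdot\|_\star$ is then a bound on the gradient in $\theta$. Each coordinate vector has squared $\star$-norm at most $2+\log d$. So every differentiable function $\Psi$ satisfies
$$\|\nabla_\theta\Psi\|\ge\frac{\|\nabla_v\Psi\|_\infty}{\sqrt{2+\log d}}.\tag{4}$$

We claim that
$$\|\iota(p)-\iota(p')\|_\star\ge\operatorname{dist}(p,p')/8.\tag{5}$$
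Let $o$ be the last common point of the two root paths. By symmetry, assume $t=\operatorname{dist}(o,p)\ge\operatorname{dist}(p,p')/2>0$. Let $e_1\prec\dots\prec e_k$ be the edges that meet the segment from $o$ to $p$ in positive length, and put $v=\iota(p)-\iota(p')$. The entries $v_{e_i}$ are positive and sum to $t\le k$. They equal one for $1<i<k$, and $v$ vanishes on all other descendants of $e_1$.

If $k\le4$, then $\|v\|\ge t/2$. If $k\ge5$, then for $2\le i<k$ the inner sum at $e_i$ is at least $(k-i)/\sqrt k$. Thus
$$\|v\|_\star^2\ge\frac{(k-2)^3}{3k}\ge\frac{k^2}{16}.$$
Both cases give (5).

**Step 2: Local features.** Let $e^-$ be the endpoint of $e$ nearer the root. Define
$$r_e(p)=\begin{cases}\operatorname{dist}(p,e^-)&\text{if }\iota(p)_e>0,\\-\operatorname{dist}(p,e^-)&\text{otherwise.}\end{cases}$$
This function is 1-Lipschitz on $\mathcal T$, and $\iota(p)_e$ is $r_e(p)$ clipped to $[0,1]$. Put $\delta_{ef}=\operatorname{dist}(e^-,f^-)$. Checking the possible positions of $p$ shows that
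$$r_e\ge r_f+\delta_{ef}\ \text{ if }e\prec f,\qquad r_e+r_f\le-\delta_{ef}\ \text{ if }e\parallel f.\tag{6}$$

Extend $r_e$ to $\mathbb R^E$ by McShane's formula
$$\bar\rho_e(v)=\max_{p\in\mathcal T}\big\{r_e(p)-8\|v-\iota(p)\|_\star\big\}.$$
This function is 8-Lipschitz for $\|\cdot\|_\star$. By (5), $\bar\rho_e(\iota(p))=r_e(p)$.

Both inequalities in (6) pass to the extensions. This is immediate for the first. For the second, let $p,p'$ attain the maxima for $e,f$. By (5) and the triangle inequality,
$$\bar\rho_e(v)+\bar\rho_f(v)\le r_e(p)+r_f(p')-\operatorname{dist}(p,p')\le r_e(p)+r_f(p)\le-\delta_{ef}.$$

Mollify $\bar\rho_e$ to obtain a smooth 8-Lipschitz function $\rho_e$ with bounded Hessian and $|\rho_e-\bar\rho_e|\le1/2$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth compactly supported $\varphi$ with $\varphi(t)=t$ on $[-1,2]$. Define
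$$\psi_e(v)=\chi(\rho_e(v)+3)\,\varphi(v_e)+\chi(\rho_e(v)-3)\,\big(1-\varphi(v_e)\big).$$
Each $\psi_e$ is bounded and has bounded Hessian. Since $|v_e|\le\|v\|_\star$, its gradient in $\theta$ is bounded by a universal constant.

The gradient vanishes unless $-3<\rho_e<4$, which forces $-3.5<\bar\rho_e<4.5$. By (6) for the extensions, two edges with nonzero gradients at the same point have $\delta_{ef}<8$. For each $e$, only a bounded number of edges $f$ satisfy $\delta_{ef}<8$. A greedy coloring now proves property 1.

We will also use the gradients on the embedded tree. At $v=\iota(p)$, the coefficient of $\nabla\rho_e$ in $\nabla\psi_e$ is zero. Indeed, $\chi'(\rho_e+3)\ne0$ forces $v_e=0$, and $\chi'(\rho_e-3)\ne0$ forces $v_e=1$. So only the partial derivative of $\psi_e$ in $v_e$ can be nonzero there. That derivative equals one if $e$ is within distance one of $p$, because then $r_e(p)\in[-1,2]$. For $H=\sum_ea_e\psi_e$ we conclude that
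$$\frac{\partial H}{\partial v_e}(\iota(p))=a_e\qquad\text{whenever }\operatorname{dist}(p,e)\le1.\tag{7}$$

**Step 3: A penalty whose critical points lie on the tree.** Let $q(t)=t_+^2/(1+t_+^2)$, and define
$$Q(v)=\sum_e\big[(-v_e)_+^2+(v_e-1)_+^2\big]+\sum_{e\prec f}q(1-v_e)\,q(v_f)+\sum_{\{e,f\}:\,e\parallel f}q(v_e)\,q(v_f).$$
Its gradient is Lipschitz. The last two sums have bounded gradients, so $\|\nabla Q(v)\|\to\infty$ as $\|v\|\to\infty$. Since $0\le q'\le1$, whenever $v_f>0$ we have
$$\partial_fQ\ \ge\ q'(v_f)\sum_{e\prec f}q(1-v_e)\ -\ \sum_{f'\succ f}q(v_{f'}).\tag{8}$$

Suppose that $\nabla Q(v)=0$. If some pair $e\prec f$ has $v_e<1$ and $v_f>0$, choose such a pair with $f$ as deep as possible. No strict descendant of $f$ then has a positive coordinate. By (8), $\partial_fQ>0$, which is a contradiction.

So the second sum in $Q$ vanishes at $v$. Being nonnegative, it also has zero gradient there. Only the first and third sums contribute to $\partial_eQ$. If $v_e<0$, then $\partial_eQ<0$. If $v_e>1$, or if $v_e,v_f>0$ for some $f\parallel e$, then $\partial_eQ>0$.

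Hence $v\in[0,1]^E$, its positive coordinates lie on one root path, and every strict ancestor of a positive coordinate equals one. That is, $v\in\iota(\mathcal T)$.

**Step 4: No spurious stationary points.** Put $\Omega_u=\{Av:\|v-\iota(u)\|_\infty<1/2\}$. These sets are disjoint, because the $\iota(u)$ are distinct binary vectors.

Let $a$ point to $u$, and suppose that property 2 fails. By (4), there is a sequence $\nu\to\infty$ with points $v^\nu$ such that
$$\|\nabla_v(\nu Q+H)(v^\nu)\|_\infty\le\tfrac12,\qquad\|v^\nu-\iota(u)\|_\infty\ge\tfrac12.\tag{9}$$
The gradient of $H$ is bounded, so $\nu\nabla Q(v^\nu)$ is bounded. By Step 3, a subsequence converges to $\iota(p)$ for some $p\ne u$.

*Re-rooting.* Make $u$ the root. Set $w_e=1-v_e$ on the path between the old root and $u$, and $w_e=v_e$ elsewhere. Then $Q$ has the same formula in $w$, with the new ancestor relation. To see this, note that the first sum and the terms for two off-path edges do not change. The other terms transform as follows.

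- If $e\prec f$ are both on the path, their order reverses. Their term becomes $q(1-w_f)q(w_e)$.
- If $e$ is on the path and $f\succ e$ is off it, they become incomparable. Their term becomes $q(w_e)q(w_f)$.
- If $e$ is on the path and $f\parallel e$, then $e$ becomes an ancestor of $f$. Their term becomes $q(1-w_e)q(w_f)$.

So (8) holds in the new coordinates and order, which we use from now on. The limit of $w_e^\nu$ is the length of the part of $e$ on the path from $u$ to $p$. By (7), and because $a$ points to $u$,
$$\frac{\partial H}{\partial w_e}(w^\nu)\to|a_e|\ge1\qquad\text{whenever }\operatorname{dist}(p,e)\le1.\tag{10}$$

*Distant edges are negligible.* Let $e_0$ be the last edge that the path from $u$ to $p$ meets in positive length. Let $Z$ be the set of strict descendants of the children of $e_0$. The coordinates on $Z$ and on the children of $e_0$ tend to zero. We claim that
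$$\nu\sum_{f\in Z}q(w^\nu_f)\to0.\tag{11}$$

For each $\nu$ at which the sum is nonzero, pick $f\in Z$ with the largest coordinate. Then $w^\nu_f>0$. Some child of $e_0$ is an ancestor of $f$, and all descendants of $f$ lie in $Z$. For large $\nu$, (8) gives
$$\partial_fQ\ge q(1/2)\,q'(w^\nu_f)-|E|\,q(w^\nu_f).$$
As $t\downarrow0$, we have $q(t)/q'(t)\to0$. Since $\nu\,\partial_fQ$ is bounded, $\nu q'(w^\nu_f)$ is bounded too. Therefore $\nu q(w^\nu_f)\to0$, which proves (11).

*A nearby edge has a large derivative.* If some child of $e_0$ has a positive coordinate in $w^\nu$, let $e^*$ be such a child. Otherwise let $e^*=e_0$. For large $\nu$ we have $w^\nu_{e^*}>0$, and every strict descendant of $e^*$ with a positive coordinate lies in $Z$.

By (8) and (11), $\nu\,\partial_{e^*}Q\ge-o(1)$. The edge $e^*$ is within distance one of $p$. So (10) gives $\partial_{e^*}(\nu Q+H)\ge1-o(1)$, which contradicts (9). ∎

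### A.6 Proof of Theorem 3.3(b)

Let $d$ be the largest integer with $d\lceil8\log(4d)\rceil\le D$. Since $D\ge120$, we have $d\ge5$ and $d\ge cD/\log D$. Apply Lemma 5.1, and let $\mathcal U$ be its set of at least $2^{d-1}$ leaves. Choose $\nu$ so large that Lemma 5.2 applies to $a(h_u)$ for every $u\in\mathcal U$. Put
$$\tau^2=\frac{2nC_0\Lambda^2}{(d-1)\log2},\qquad\kappa=\frac1{C_0}\min\Big\{\frac G\Lambda,\frac s\tau\Big\}.$$

**The instances.** A sample is a vector $z\in\mathbb R^E$. Define
$$\ell(\cdot,z)=\kappa\Big(\nu Q+\sum_ez_e\psi_e\Big),\qquad g_0=\nabla\ell(\cdot,a(0)),\qquad g_x=\kappa\sum_ec_{e,x}\nabla\psi_e.$$
In instance $u$, the target distribution is $\mathcal N(a(h_u),\tau^2I)$. Then $g=g_{h_u}$, so $\zeta=0$. Moreover,
$$\|g-g_0\|\le\sum_x\|g_x\|\le\kappa\Lambda C_0\le G.$$
The total gradient variance is $\kappa^2\tau^2\sum_e\|\nabla\psi_e\|^2\le s^2$. The finitely many target losses have Lipschitz gradients and are bounded below, so they share constants $L$ and $F_0$. Nothing that the procedure is told depends on $u$.

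The system has the form (1). Take a reference source concentrated at $a(0)$. For each color $i$, take a source concentrated at $a(0)$ plus the indicator vector of the edges of color $i$. If $e$ is the edge of color $i$ with $\nabla\psi_e(\theta)\ne0$, then $(g_{S_i}-g_0)(\theta)=\kappa\nabla\psi_e(\theta)$, and we set $\omega_{x,i}(\theta)=c_{e,x}$. If there is no such edge, we set the gate to zero. This uses $C_0+1$ sources.

**The information bound.** Draw $u$ uniformly from $\mathcal U$. The answer to a request $(\theta,i)$ depends on at most $C_0$ entries of $z_i$, whose positions are determined by $\theta$. Reveal these entries to the procedure. It then sees at most $nC_0$ distinct entries, chosen adaptively.

Compare its transcript with the transcript it would see if all entries were independent $\mathcal N(-1,\tau^2)$ variables. Each newly revealed entry adds at most $\Lambda^2/(2\tau^2)$ to the Kullback–Leibler divergence. By the chain rule, the mutual information between $u$ and the transcript is at most
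$$\frac{nC_0\Lambda^2}{2\tau^2}=\frac{(d-1)\log2}4.$$
The sets $\Omega_u$ are disjoint, so Fano's inequality gives
$$\Pr(\hat\theta\notin\Omega_u)\ge1-\frac14-\frac1{d-1}\ge\frac12.$$
By Lemma 5.2, the average over $u$ satisfies
$$\mathbb E\|g(\hat\theta)\|^2\ge\frac{\kappa^2}{8(2+\log d)}\ge\frac c{\log^3d}\min\Big\{G^2,\frac{s^2d}n\Big\}.$$
Since $cD/\log D\le d\le D$, the theorem follows. ∎

### A.7 Proof of Theorem 3.3(c)

We use a theorem of Shelah and Hodges, as stated in [19]. If $\operatorname{Ldim}(\mathcal H)=\infty$, then for every $M$ there are contexts $x_1,\dots,x_M$ and hypotheses $h_0,\dots,h_M\in\mathcal H$ with $h_u(x_i)=\mathbf 1[i>u]$. Take $k=3\cdot8^n$ and $M=2^k-1$.

**The source system.** Let $m=1$. Every field below is linear between consecutive integers. Let $g_0=-G/2$ on $(-\infty,M]$ and $g_0=G/2$ on $[M+1,\infty)$. Let $g_{x_i}$ equal $G$ at $i$ and zero at the other integers, and let all other $g_x$ vanish. Then $\sum_x|g_x|\le G$. The rule $g_{h_u}$ equals $-G/2$ on $(-\infty,u]$ and $G/2$ on $[u+1,\infty)$.

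**The target.** Arrange $1,\dots,M$ as a complete binary search tree with $k$ levels. Give each node $j$ an independent uniform sign $b_j$, where $+1$ points left and $-1$ points right. Following the signs from the root ends in a gap $(u,u+1)$. Every visited node satisfies $b_j=+1$ exactly when $j>u$.

A sample $z$ reveals each sign independently with probability $7/8$ and erases it otherwise. Define $\ell'(i,z)$ at a node $i$ by walking from the root to $i$:

- If some strict ancestor has a revealed sign pointing away from $i$, take the first such ancestor $j$ and return $Gb_j/2$.
- Otherwise, return $Gb_i/2$ if $b_i$ is revealed, and zero if it is erased.

Set $\ell'=-G/2$ on $(-\infty,0]$ and $\ell'=G/2$ on $[M+1,\infty)$. Interpolate linearly and integrate to obtain $\ell$.

At each node, $\ell'(i,z)=g_{h_u}(i)$ with probability at least $7/8$. If $i$ is on the true path, it suffices that $b_i$ is revealed. If not, it suffices that the sign is revealed at the node where the path to $i$ leaves the true path.

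Hence $|g-g_{h_u}|\le G/8$ everywhere. So $\zeta\le G/8$, and $|g|\ge3G/8$ outside $(u,u+1)$. Since $|\ell'|\le G/2$ and $G\le s$, Assumption 2.1 holds with $L=G$ and $F_0=G(M+1)$.

**The risk.** With probability
$$1-(1-8^{-n})^k\ge1-e^{-3}>0.95,$$
some node on the true path is erased in all $n$ samples. Both this event and the first such node are determined by the samples. Given the samples, that node's sign is uniform. So every gap has conditional probability at most $1/2$, and $\Pr(\hat\theta\notin(u,u+1))\ge0.475$. Averaging over the signs,
$$\mathbb E\big[g(\hat\theta)^2-\zeta^2\big]\ge0.475\cdot\frac{9G^2}{64}-\frac{G^2}{64}>\frac{G^2}{20}.\qquad∎$$
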